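# THE STRUCTURE OF CONVEX MODELS SATISFYING STEIN'S CONDITION FOR ADAPTATION

Claude

*Autonomous unpublished manuscript*

Stein's necessary condition for adaptive estimation asks that the score for a real parameter $\theta$ be orthogonal to the scores for a nuisance parameter $g$. We determine when it holds in models whose density is affine in $g$ on a convex set and continuously Hellinger differentiable in $\theta$. It holds if and only if the minimal sufficient statistic $U_\theta$ for $g$ has no drift: $E(\partial_\theta U_\theta\mid U_\theta)=0$. This structure makes the condition sufficient for adaptation in a Bayesian sense. If the model is identifiable and has positive information, the condition holds if and only if every prior that is absolutely continuous in $\theta$ given $g$ yields the normal posterior appropriate to known $g$, asymptotically and in probability under the prior. No entropy condition, rate or preliminary estimator is assumed. The condition also forces a complete $U_\theta$ to be a pivot, and a positive likelihood on a countable sample space to factor. For location with a convex class of error densities containing two centered normal densities, it forces symmetry.

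*Key words and phrases.* Adaptation, Bernstein–von Mises theorem, convex model, mixture model, pivot, sufficiency.

## 1. Introduction

Stein (1956) asked when a parameter can be estimated as well with a nuisance function unknown as with it known. Begun, Hall, Huang and Wellner (1983), hereafter BHHW, expressed his necessary condition as the orthogonality of the score for the parameter to all nuisance scores. Adaptive estimators of a center of symmetry were given by Stone (1975) and Beran (1978). Bickel (1982) singled out the *convex* models, in which the density is affine in the nuisance parameter. He constructed adaptive estimators by sample splitting, given a $n^{1/2}$-consistent estimator and a consistent estimator of the score. Schick (1986) and Klaassen (1987) developed this method, and Ritov and Bickel (1990) showed that information bounds need not be attainable. See van der Vaart and Wellner (2021) for a review.

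This work shows how to check a given model, but it does not say which models pass the check. The standard convex examples pass it for one of two reasons. Either the likelihood factors, or some symmetry centers the score conditionally on a residual. BHHW (Remark 3.3) suggested that adaptive problems differ in kind from the others, which raises the question of what they have in common.

We show that every convex model satisfying Stein's condition does so through a combination of these two mechanisms. Its score is the sum of a function free of $g$ and a function centered given the sufficient statistic for $g$. Section 3 contains this result and deduces that Stein's condition is necessary and sufficient for all Bayes procedures to adapt, in probability under their priors. Section 4 describes how the experiment for $g$ can depend on $\theta$.

The key step is short. On a simplex of mixing weights, Stein's condition says that a certain vector field is a gradient. The symmetry of its derivative says that an integral transform of a signed measure vanishes. The transform is one-to-one, and the measure is the drift of the sufficient statistic.

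The following examples are taken up again in Section 6. The first three are those of BHHW.

EXAMPLE 1. *Location.* Let $f_{\theta,g}=g(\cdot-\theta)$, with $g$ in a convex class. Symmetry of $g$ permits adaptation. Does anything else?

EXAMPLE 2. *Mixtures.* Let $f_{\theta,g}=\int M(\cdot\,;\theta,\phi)\,g(d\phi)$, with $M$ known. Every convex model has this form, with $\phi$ ranging over the nuisance class itself.

EXAMPLE 3. *Two-sample shift.* We observe $(X,Z)$, where $Z$ is Bernoulli with known mean $\bar\lambda$, and $X-\eta-\theta Z$ is independent of $Z$ with density $g$.

EXAMPLE 4. *Residual variance.* Let $Z$ be uniform on $(0,1)$, and let $Y$ given $Z$ be $N(g(Z),\theta)$. This density is not affine in $g$, and our conclusions fail for it.

The closest earlier results concern mixtures with a given sufficient statistic. Pfanzagl and Wefelmeyer (1982), Lindsay (1983) and van der Vaart (1988) identify the effective score with the conditional score when the nuisance scores span all centered functions of that statistic; see also Amari and Kawanabe (1997). In that case the equivalence of (i) and (iv) in Theorem 3.1 follows from their work. Our point is that it needs no completeness and no special form of kernel. Hallin and Werker (2003) and Hallin, Werker and Zhou (2026) pass from invariance or ancillarity to efficiency, whereas we start from the efficiency condition and recover the structure.

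Castillo (2012), Bickel and Kleijn (2012) and Chae, Kim and Kleijn (2019) prove semiparametric Bernstein–von Mises theorems at a fixed $g$, under conditions on the prior and on the size of the model. Theorem 3.3 has no such conditions, but its conclusion is averaged over the prior.

## 2. Preliminaries; the sufficient statistic

Let $\mu$ be a sigma-finite measure on a standard Borel space $\mathscr X$, and let $\Theta$ be an open interval. For $\theta\in\Theta$ and $g\in\mathscr G$, let $P_{\theta,g}$ have $\mu$-density $f_{\theta,g}$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. The following two assumptions are in force throughout Sections 2 to 5.

ASSUMPTION C. The set $\mathscr G$ is convex, and $g\mapsto f_{\theta,g}\in L^1(\mu)$ is affine for every $\theta$.

ASSUMPTION D. For every $g$, the map $\theta\mapsto f^{1/2}_{\theta,g}\in L^2(\mu)$ is continuously differentiable, with derivative $\rho_{\theta,g}$.

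Since root densities are nonnegative, $\rho=0$ a.e. on $\{f=0\}$. With $0/0=0$, put
$$\dot f=2\rho f^{1/2},\qquad \dot\ell=\dot f/f,\qquad I_0(\theta,g)=4\|\rho_{\theta,g}\|^2=\int \dot f^2/f\,d\mu .$$
Thus $I_0$ is the information for $\theta$ when $g$ is known. The function $\dot f$ is the $L^1$ derivative of $f$, so it integrates to zero and is affine in $g$. Hence $I_0$ is convex in $g$.

We identify $g$ with the curve $\theta\mapsto f^{1/2}_{\theta,g}$. This places $\mathscr G$ in the Polish space $C^1(\Theta,L^2(\mu))$, where curves and their derivatives converge locally uniformly. By integrating a jointly measurable version of $\rho$, we obtain jointly measurable versions of $f^{1/2}$ which, for each $g$ and almost every $x$, are locally absolutely continuous in $\theta$ with derivative $\rho$. We always use these versions.

DEFINITION 2.1. *Stein's condition* holds at $\theta$ if, for all $g,g'\in\mathscr G$ and $0<t<1$,
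$$\int\dot\ell_{\theta,g_t}\,(f_{\theta,g'}-f_{\theta,g})\,d\mu=0,\qquad g_t=(1-t)g+tg'. \tag{2.1}$$

This is condition (3.12) of BHHW, required only for the nuisance scores of line segments. Other directions are treated in Remark 3.1.

Choose a dense sequence $g_1,g_2,\dots$ in $\mathscr G$. Choose $c_j>0$ with $\sum c_j=1$, decreasing so fast that $\sum_jc_j\sup_{\theta\in J}I_0(\theta,g_j)<\infty$ for each compact $J\subset\Theta$. Define
$$p_j=c_jf_{\theta,g_j},\qquad s_\theta=\sum_jp_j,\qquad U_\theta=(p_j/s_\theta)_{j\ge1}\in[0,1]^{\mathbb N}.$$
The derivative of the $j$th coordinate in $\theta$ is
$$\dot U_{\theta,j}=(\dot p_j-U_{\theta,j}\dot s_\theta)/s_\theta,\qquad\text{where }\dot s_\theta=\sum_j\dot p_j. \tag{2.2}$$
Since $\dot s_\theta/s_\theta=\sum_jU_{\theta,j}\dot\ell_{\theta,g_j}$, Jensen's inequality shows that this ratio and each $\dot U_{\theta,j}$ are square integrable under the density $s_\theta$.

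The next lemma is a version of the construction of Halmos and Savage (1949).

LEMMA 2.1. *There is a jointly Borel function $q_g(u)$, not depending on $\theta$, such that for all $\theta$ and $g$,*
$$f_{\theta,g}=s_\theta\,q_g(U_\theta)\quad\text{a.e.} \tag{2.3}$$

PROOF. Let compact intervals $J_k$ increase to $\Theta$. Let $j_k$ be the first $j$ for which $\sup_{\theta\in J_k}\int|f_{\theta,g_j}-f_{\theta,g}|\,d\mu<2^{-k}$. Put $q_g(u)=\limsup_k u_{j_k}/c_{j_k}$ when this is finite, and $q_g(u)=0$ otherwise. For each $\theta$ we have $f_{\theta,g_{j_k}}\to f_{\theta,g}$ a.e., which gives (2.3). □

Thus $U_\theta$ is sufficient for $g$ when $\theta$ is known. It is minimal, because its coordinates are likelihood ratios with respect to a mixture of members of the family. Under the density $s_\theta$, let $\sigma_\theta$ be the law of $U_\theta$, and let $K_\theta(\cdot\mid u)$ be the conditional law of $X$ given $U_\theta=u$. By (2.3), $K_\theta$ is also the conditional law under every $P_{\theta,g}$. We write $E(\cdot\mid U_\theta)$ for expectation under it.

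## 3. Main results: parametric component

Our first theorem replaces the nonlinear equations (2.1) by a single statement about $U_\theta$.

THEOREM 3.1. *For fixed $\theta$, the following are equivalent.*

(i) *Stein's condition holds at $\theta$.*

(ii) *For some $g_0\in\mathscr G$ and $\varepsilon>0$, (2.1) holds for all $g,g'$ in the set $\{g:\int|f_{\theta,g}-f_{\theta,g_0}|\,d\mu<\varepsilon\}$.*

(iii) *$E(\dot U_{\theta,j}\mid U_\theta)=0$ for every $j$.*

(iv) *There is a function $w_\theta$, not depending on $g$, such that for every $g$,*
$$E(\dot\ell_{\theta,g}\mid U_\theta)=w_\theta(U_\theta)\quad\text{a.s. }P_{\theta,g}. \tag{3.1}$$

(v) *Statement* (iv) *holds with $U_\theta$ replaced by some statistic that is sufficient for $g$.*

By (iv), the score is the sum of $w_\theta(U_\theta)$, which is free of $g$, and a conditionally centered term. By (ii), the condition cannot hold in an $L^1$ neighborhood of one $g$ without holding on all of $\mathscr G$.

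REMARK 3.1. Suppose that (iv) holds, that $n^{1/2}(f_{\theta,\gamma_n}^{1/2}-f_{\theta,g}^{1/2})\to\alpha$ in $L^2(\mu)$, and that $E_{\theta,\gamma_n}w_\theta^2$ is bounded. The last requirement is met if $w_\theta=0$ or if $I_0(\theta,\gamma_n)$ is bounded. Then $\rho_{\theta,g}\perp\alpha$, as in BHHW. Indeed, $\alpha/f_{\theta,g}^{1/2}$ is a function of $U_\theta$, so $2\langle\rho_{\theta,g},\alpha\rangle=\langle w_\theta f_{\theta,g}^{1/2},\alpha\rangle$. The right side vanishes, since $\int w_\theta(f_{\theta,\gamma_n}-f_{\theta,g})\,d\mu=0$ and $w_\theta f^{1/2}_{\theta,\gamma_n}\to w_\theta f^{1/2}_{\theta,g}$ weakly in $L^2(\mu)$.

Theorem 3.1 allows $g$ to be estimated from the same observations that enter the score. Conditional centering is a familiar device in models with a given sufficient statistic; see Stone (1975) and van der Vaart (1988). It is now available whenever Stein's condition holds.

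THEOREM 3.2. *Suppose that Stein's condition holds at $\theta$, and let $X_i\sim P_{\theta,\gamma_i}$, $i\le n$, be independent. Let $\hat\Pi_1,\dots,\hat\Pi_n$ be random probability measures on $\mathscr G$ whose densities, with respect to a fixed probability measure $\Pi$, are measurable functions of $g$ and $U_\theta(X_1),\dots,U_\theta(X_n)$. Assume that $\hat\Pi_i$ is carried by $\{g:q_g(U_\theta(X_i))>0\}$ and that $E\int\dot\ell^2_{\theta,g}(X_i)\,\hat\Pi_i(dg)<\infty$. Put*
$$\delta_i=\int\dot\ell_{\theta,g}(X_i)\,\hat\Pi_i(dg)-\dot\ell_{\theta,\gamma_i}(X_i).$$
*Then*
$$E\sum_i\delta_i=0,\qquad E\Big(\sum_i\delta_i\Big)^2=\sum_iE\delta_i^2. \tag{3.2}$$

REMARK 3.2. Taking every $\hat\Pi_i$ to be the posterior of $g$ given $\theta$ gives the score of the integrated likelihood. Alternatively, let $\hat g=\sum_j\hat a_jg_j$ be a finite mixture, with weights chosen from the likelihood ratios at $\theta$, for example by sieved or penalized maximum likelihood. Taking $\hat\Pi_i\{g_j\}\propto\hat a_jf_{\theta,g_j}(X_i)$ gives $\sum_i\dot\ell_{\theta,\hat g}(X_i)$, the estimating function of Huang discussed in Remark 3.3 of BHHW. Under the positivity and moment conditions of the theorem, both scores are exactly unbiased. Each is within $o_P(n^{1/2})$ of the true score as soon as $n^{-1}\sum E\delta_i^2\to0$, at any rate.

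We now ask whether Stein's condition is sufficient for adaptation. Call a prior on $\Theta\times\mathscr G$ *regular* if it has a density with respect to the product of Lebesgue measure and some probability measure $\Pi$ carried by a Borel subset of $\mathscr G$. Nothing else is required of $\Pi$ or of the density. "In prior probability" refers to drawing $(\theta,g)$ from the prior and then $X_1,X_2,\dots$ independently from $P_{\theta,g}$. Put
$$\Delta_n(\theta,g)=\theta+\frac1{nI_0(\theta,g)}\sum_{i=1}^n\dot\ell_{\theta,g}(X_i).$$
This is the expansion of an efficient estimator when $g$ is known.

THEOREM 3.3. *Suppose that $(\theta,g)\mapsto P_{\theta,g}$ is one-to-one and that $I_0>0$ everywhere. The following are equivalent.*

(i) *Stein's condition holds at every $\theta$.*

(ii) *For every regular prior, the total variation distance between the marginal posterior of $\theta$ and $N\big(\Delta_n(\theta,g),\,1/(nI_0(\theta,g))\big)$ tends to zero in prior probability.*

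(iii) *For every regular prior there are estimators $\hat\theta_n$ with $n^{1/2}(\hat\theta_n-\Delta_n(\theta,g))\to0$ in prior probability.*

REMARK 3.3. Theorem 3.3 does not assert adaptation at every $g$, or the local uniformity in Definition 3.1 of BHHW. Even in its averaged form, the implication from (i) to (iii) is false without Assumption C; see Example 4.

REMARK 3.4. For a vector parameter, Theorems 3.1 and 3.2 apply along each line. This covers condition (3.12)′ of BHHW, which allows a Euclidean nuisance parameter, when their regression coefficient $BD^{-1}$ does not depend on $g$. We do not treat the case in which it does.

## 4. Main results: nonparametric component

For known $\theta$, the experiment $\{P_{\theta,g}:g\in\mathscr G\}$ is equivalent to observing $U_\theta$, whose law is $q_g\,d\sigma_\theta$. In general $\sigma_\theta$ changes with $\theta$ both because mass is reweighted and because it moves. Stein's condition excludes the second effect.

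THEOREM 4.1. *Suppose that Stein's condition holds at every $\theta$. Then, for bounded Borel $\Phi$ and $a<b$ in $\Theta$,*
$$\int\Phi\,d\sigma_b-\int\Phi\,d\sigma_a=\int_a^b\!\!\int\Phi\,w_t\,d\sigma_t\,dt. \tag{4.1}$$
*If $w_\theta=0$ for every $\theta$, as it must be when every $U_\theta$ is complete, then $\sigma_\theta=\sigma$ does not depend on $\theta$. In that case $U_\theta(X)$ is a pivot, with law $q_g\,d\sigma$ under $P_{\theta,g}$.*

When $w_\theta\equiv0$, an observation is therefore generated by drawing a residual $U$ from a law depending only on $g$, and then drawing $X$ from $K_\theta(\cdot\mid U)$. The residual can be recovered as $U_\theta(X)$. Every decision problem about $g$ alone has the same attainable risks at all known values of $\theta$, for every sample size.

At the other extreme there is no room for conditional centering, and only factorization remains.

THEOREM 4.2. *Suppose that, for each $g$ and almost every $x$, $f_{\theta,g}(x)>0$ for all $\theta$. Suppose also that $\mathscr X$ is countable, or that every $U_\theta$ is one-to-one. Then Stein's condition holds at every $\theta$ if and only if there are functions $a$ and $b$ such that $f_{\theta,g}(x)=a(x,\theta)\,b(x,g)$ a.e., for all $\theta$ and $g$.*

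The last theorem shows that a model with $w_\theta\equiv0$, even one with a single unknown mixing weight, lies in the closure of a model in which the law of the residual is essentially unrestricted and Stein's condition still holds. It also extends the nonuniformity found by Klaassen (1981) for location.

Let $\mathscr Q$ be the set of strictly positive $C^1$ functions $q$ of finitely many coordinates of $u\in[0,1]^{\mathbb N}$ with $\int q\,d\sigma=1$. Call $\hat\theta_n$ *uniformly adaptive* at $\theta$ on a subset of $\mathscr Q$ if $\{nI_0(\theta,q_n)\}^{1/2}(\hat\theta_n-\theta)\to_dN(0,1)$ under $(\theta,q_n)$, for every sequence $q_n$ in that subset.

THEOREM 4.3. *Suppose that Stein's condition holds with $w_\theta=0$ at every $\theta$. Then the densities $f^*_{\theta,q}=s_\theta\,q(U_\theta)$, $q\in\mathscr Q$, satisfy Assumptions* C *and* D *and Stein's condition. They approximate each $f_{\theta,g}$ in $L^1(\mu)$, uniformly in $\theta$. At each $\theta$, one of the following holds in this model.*

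(i) *The score is the same for all $q$.*

(ii) *For all $q\in\mathscr Q$ and $\varepsilon>0$, $I_0(\theta,\cdot)$ is unbounded on $\{q':\sup|q'/q-1|<\varepsilon\}$, and no estimator is uniformly adaptive on this set.*

REMARK 4.1. This gives one precise form to the suggestion of BHHW that adaptive problems are especially difficult. In the enlarged model, either the score need not be estimated at all, or adaptation fails to be uniform in every neighborhood.

## 5. Proofs

PROOF OF THEOREM 3.1. We omit $\theta$ from the notation. Clearly (i) implies (ii), and (iv) implies (v).

Assume (ii). The set in (ii) is open and nonempty, so it contains some $g_l$. Fix $m\ge l$ and put $v_j=p_j/(p_1+\dots+p_m)$ for $j\le m$. Integrals involving $v$ are over the set where the denominator is positive. For $a\in(0,\infty)^m$, define
$$F_i(a)=\int\log(a\cdot v)\,\dot p_i\,d\mu,\qquad i\le m.$$
Since $v$ lies in the unit simplex, these functions extend holomorphically to $\{\operatorname{Re}a_i>0,\ i\le m\}$ and may be differentiated under the integral.

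The mixture $g_a=\sum a_ic_ig_i/\sum a_ic_i$ has score $\sum a_i\dot p_i/\sum a_ip_i$. Therefore
$$\text{(a)}\qquad\sum_ia_i\,\partial_jF_i(a)=\int\frac{v_j}{a\cdot v}\sum_ia_i\dot p_i\,d\mu=c_j\int\dot\ell_{g_a}f_{g_j}\,d\mu .$$
For $a$ in a nonempty open set, $g_a$ belongs to the set in (ii). So do $g_a\pm\delta(g_j-g_a)$ for small $\delta$. By (2.1) and $\int\dot f_{g_a}\,d\mu=0$, the quantity (a) vanishes for these $a$. By analyticity it vanishes for all $a$.

It follows that $F_j=\partial_j(\sum_ia_iF_i)$, and hence that $\partial_iF_j=\partial_jF_i$. Explicitly,
$$\text{(b)}\qquad\int\frac{v_i\dot p_j-v_j\dot p_i}{a\cdot v}\,d\mu=0\qquad\text{for all }a\in(0,\infty)^m .$$
Differentiate (b) repeatedly at $a=(1,\dots,1)$, where $a\cdot v=1$. This gives $\int v^\alpha(v_i\dot p_j-v_j\dot p_i)\,d\mu=0$ for every monomial $v^\alpha$.

Now let $m\to\infty$ with $i$, $j$ and $\alpha$ fixed. Each $v_k$ converges boundedly to $U_k$, so
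$$\int U^\alpha(U_i\dot p_j-U_j\dot p_i)\,d\mu=0 .$$
Summing over $i$ and using (2.2) gives $\int U^\alpha\dot U_j\,s\,d\mu=0$. Polynomials are dense in $C([0,1]^{\mathbb N})$, so the image under $U$ of the finite signed measure $\dot U_j\,s\,d\mu$ is zero. This is (iii).

Assume (iii), and put $w(U)=E(\dot s/s\mid U)$. By (2.2),
$$E(\dot f_{g_j}/s\mid U)=w(U)\,f_{g_j}/s .$$
Along a sequence of the $g_j$ converging to $g$, both $f_{g_j}$ and $\dot f_{g_j}$ converge in $L^1(\mu)$. Under $s$, the left side then converges in mean and the right side in probability. The identity thus holds with $g$ in place of $g_j$. Dividing by $f_g/s=q_g(U)$ gives (iv).

Finally assume (v), with sufficient statistic $T$. Then $E_gw(T)=0$ for every $g$. The ratio $(f_{g'}-f_g)/f_{g_t}$ is a bounded function of $T$. Hence the left side of (2.1) equals $E_{g'}w(T)-E_gw(T)=0$. □

PROOF OF THEOREM 3.2. By (3.1) and Fubini's theorem, for $\sigma_\theta$-almost every $u$,
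$$\int\dot\ell_{\theta,g}\,dK_\theta(\cdot\mid u)=w_\theta(u)\quad\text{for $\Pi$-almost every $g$ with $q_g(u)>0$.}$$
Condition on $U_\theta(X_1),\dots,U_\theta(X_n)$. The measures $\hat\Pi_i$ are then fixed, the $X_i$ are independent with laws $K_\theta(\cdot\mid U_\theta(X_i))$, and $\delta_i$ is a function of $X_i$ alone. Both terms of $\delta_i$ have conditional mean $w_\theta(U_\theta(X_i))$. So the $\delta_i$ are conditionally independent and centered, and (3.2) follows. □

For Theorem 3.3 we use two standard results. The first is local asymptotic normality under Hellinger differentiability, with the resulting contiguity and Le Cam's third lemma (van der Vaart, 1998, Theorem 7.2 and Example 6.7). The second concerns two convex sets of $\mu$-densities whose roots are at $L^2$ distance at least $h$ from each other. There is a test between them, based on $n$ observations, with both error probabilities uniformly at most $e^{-nh^2/2}$ (Le Cam, 1986, Section 16.4). Rounding it to a nonrandomized test at most doubles the errors.

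LEMMA 5.1. *Suppose that Stein's condition holds at every $\theta$ and that $I_0(\theta_0,g_0)>0$. There are a compact interval $J$ with $\theta_0$ in its interior, an open neighborhood $B$ of $g_0$, and $c>0$ such that*
$$\|f^{1/2}_{t',\gamma'}-f^{1/2}_{t,\gamma}\|\ge c\,|t'-t|\qquad\text{for }t,t'\in J,\ \gamma,\gamma'\in\operatorname{conv}B. \tag{5.1}$$
*Moreover, there are estimators $T_n$ such that $n^{1/2}(T_n-\theta)$ is tight under each $(\theta,g)\in J\times B$.*

PROOF. Write $f_0,\rho_0,I$ for $f,\rho,I_0$ at $(\theta_0,g_0)$. Let $B_k$ be balls shrinking to $g_0$. Suppose that $\tau_k\to\theta_0$ and $\gamma_k\in\operatorname{conv}B_k$. By affinity, $f_{\tau_k,\gamma_k}\to f_0$ and $\dot f_{\tau_k,\gamma_k}\to\dot f_0$ in $L^1(\mu)$. By convexity, $\limsup I_0(\tau_k,\gamma_k)\le I$. Along subsequences, $\rho_{\tau_k,\gamma_k}\to\rho_0$ a.e. on $\{f_0>0\}$, and $\limsup\|\rho_{\tau_k,\gamma_k}\|\le\|\rho_0\|$. The Riesz–Scheffé lemma gives
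$$\text{(a)}\qquad\|\rho_{\tau_k,\gamma_k}-\rho_0\|\to0 .$$

Now take any $t_k\ne t_k'$ tending to $\theta_0$, and any $\gamma_k,\gamma_k'\in\operatorname{conv}B_k$, with midpoint $\bar\gamma_k$. Put
$$e_k=\dot\ell_{t_k,\bar\gamma_k}\big(f^{1/2}_{t_k,\gamma_k}+f^{1/2}_{t_k,\gamma_k'}\big).$$
Then $\|e_k\|^2\le4I_0(t_k,\bar\gamma_k)$, and the argument for (a) shows that $e_k\to4\rho_0$. Stein's condition says that $e_k\perp f^{1/2}_{t_k,\gamma'_k}-f^{1/2}_{t_k,\gamma_k}$. Hence, by the mean value theorem and (a),
$$\langle e_k,\,f^{1/2}_{t_k',\gamma'_k}-f^{1/2}_{t_k,\gamma_k}\rangle=\int_{t_k}^{t_k'}\langle e_k,\rho_{\tau,\gamma_k'}\rangle\,d\tau=(t_k'-t_k)(I+o(1)).$$
Since $\|e_k\|\to2I^{1/2}$ and the sequences were arbitrary, (5.1) holds for small $J$ and $B$.

To construct $T_n$ we use a tournament as in Birgé (2006). Let $t_k$ now be a grid of spacing $n^{-1/2}$ in $J$. For each pair $k\neq l$, test between the convex sets $\{f_{t_k,\gamma}\}$ and $\{f_{t_l,\gamma}\}$, $\gamma\in\operatorname{conv}B$, with errors at most $2e^{-c^2(k-l)^2/2}$. Let $D_k$ be the largest $|k-l|$ for which $l$ is preferred to $k$, or zero if there is no such $l$. Let $\hat k$ minimize $D_k$, and put $T_n=t_{\hat k}$.

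Then $|\hat k-k|\le\max(D_k,D_{\hat k})=D_k$. Under $(t_k,g)$ with $g\in B$,
$$P(D_k\ge r)\le\sum_{|j|\ge r}2e^{-c^2j^2/2}.$$
Tightness at $(\theta,g)$ follows by contiguity with the nearest grid point. □

PROOF OF THEOREM 3.3. We first show that (i) implies (ii), in four steps.

*Step 1: localization.* We use the arguments of Doob (1949) and Blackwell and Dubins (1962). Let $\mathscr G_0\subset\mathscr G$ be a Borel set carrying $\Pi$. The probabilities of the sets in a countable generating algebra define a one-to-one Borel map on $\Theta\times\mathscr G_0$, which has a Borel inverse. By the strong law, $(\theta,g)$ is therefore almost surely a fixed Borel function of $X_1,X_2,\dots$.

Suppose that a prior $\Gamma$ has density $r$ with respect to a prior $\Gamma'$ on $\Theta\times\mathscr G_0$. The mean under $\Gamma$ of the $L^1$ distance between their posteriors is
$$E_{\Gamma'}\big|r-E_{\Gamma'}(r\mid X_1,\dots,X_n)\big|,$$
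which tends to zero by martingale convergence. Two consequences follow. If the conclusion of (ii) holds for $\Gamma'$, it holds for $\Gamma$. If it holds for each component of a countable mixture, it holds for the mixture, since under each component the two posteriors merge.

Countably many of the sets $J\times B$ of Lemma 5.1 cover $\Theta\times\mathscr G$. We may take them so small that $I_0$ is bounded on $J'\times B$, for a compact neighborhood $J'$ of $J$. It thus suffices to treat the case in which $\theta$ is uniform on $J$, and $g$ is independent of $\theta$ with a law $\Pi$ carried by $B$.

*Step 2: the integrated score.* Put
$$L_n(t,g)=\prod_if_{t,g}(X_i),\qquad S_n(t,g)=\sum_i\dot\ell_{t,g}(X_i),$$
$$m_n(t)=\int L_n(t,g)\,\Pi(dg),\qquad \Lambda_n(t)=\frac{1}{m_n(t)}\int S_n(t,g)L_n(t,g)\,\Pi(dg).$$
Since $I_0$ is bounded, Fubini's theorem shows that for almost every sample $m_n$ is absolutely continuous on $J'$, with derivative $\Lambda_nm_n$.

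Let $E_t$ refer to drawing $g$ from $\Pi$ and the data from $P_{t,g}$. For $\Pi$-almost every true $g$, Theorem 3.2 applies to the posterior given $t$. Averaging (3.2) over $g$ and using exchangeability, we obtain
$$\text{(a)}\qquad E_t\{\Lambda_n(t)-S_n(t,g)\}^2=n\,\varepsilon_n(t),$$
where
$$\varepsilon_n(t)=E_t\big\{\dot\ell_{t,g}(X_1)-E_t(\dot\ell_{t,g}(X_1)\mid X_1,\dots,X_n)\big\}^2 .$$
The functions $\varepsilon_n$ are uniformly bounded on $J'$. They tend to zero pointwise, by martingale convergence, because $g$ is a function of the whole sequence.

*Step 3: the integrated likelihood.* Fix $M$. Let $J_n=[\theta-Mn^{-1/2},\theta+Mn^{-1/2}]$ and $Z_n(t)=L_n(t,g)/L_n(\theta,g)$. A change of measure and (a) give, for large $n$,
$$\text{(b)}\qquad E\int_{J_n}Z_n(t)\,|\Lambda_n(t)-S_n(t,g)|\,dt\le\frac{2M}{|J|}\int_{J'}\varepsilon_n(t)^{1/2}\,dt\to0 .$$

Next fix $(\theta,g)$ and consider the process $h\mapsto Z_n^{1/2}(\theta+hn^{-1/2})$. It equals one at zero and is absolutely continuous. Its derivative has second moment at most $\frac14I_0(\theta+hn^{-1/2},g)$. It is therefore tight in $C[-M,M]$; compare Ibragimov and Has'minskii (1981). Together with local asymptotic normality at each $h$, this gives
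$$\text{(c)}\qquad\sup_{|h|\le M}\big|Z_n(\theta+hn^{-1/2})-\exp(h\xi_n-\tfrac12h^2I_0)\big|\to_P0,$$
where $\xi_n=n^{-1/2}S_n(\theta,g)$ and $I_0=I_0(\theta,g)$. By dominated convergence, (c) also holds in prior probability.

In particular $\inf_{J_n}Z_n$ is bounded away from zero in probability. So (b) implies that $\int_{J_n}|\Lambda_n-S_n|\,dt\to_P0$.

On the event that $\inf_{J_n}Z_n>0$, the ratio $R(t)=m_n(t)/L_n(t,g)$ is absolutely continuous on $J_n$ and satisfies $R'=(\Lambda_n-S_n)R$. Also $R(\theta)>0$ almost surely. Hence
$$R(t)/R(\theta)=\exp\int_\theta^t(\Lambda_n-S_n)\to_P1$$
uniformly on $J_n$. Thus (c) holds with $Z_n(\cdot)$ replaced by $m_n(\cdot)/m_n(\theta)$.

*Step 4: concentration.* Let $\theta'$ be a draw from the posterior. It has the same joint law with the data as $\theta$ has. So, much as in Ritov, Bickel, Gamst and Kleijn (2014),
$$P(n^{1/2}|\theta'-\theta|>M)\le2P(n^{1/2}|T_n-\theta|>M/2).$$
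By Lemma 5.1, the limit superior of the right side tends to zero as $M\to\infty$.

By Step 3, the posterior law of $n^{1/2}(\theta'-\theta)$ and the law $N(\xi_n/I_0,1/I_0)$ merge in total variation once both are conditioned on $[-M,M]$. For large $M$, both have small expected mass outside this interval. This proves (ii).

Statement (iii) follows from (ii) by taking the posterior median.

Finally assume (iii). We use a device of Bahadur (1964). Fix $g,g'$ and a compact interval $J$, and let $b(\theta,t)$ be the left side of (2.1). For $0<t<1$, the ratios $f_{\theta,g}/f_{\theta,g_t}$ and $f_{\theta,g'}/f_{\theta,g_t}$ are bounded, locally uniformly in $t$. By Assumption D and dominated convergence, $\rho_{\theta,g_t}$ and $b(\theta,t)$ are continuous in $(\theta,t)$.

Give $(\theta,t)$ the uniform law on $J\times(0,1)$, and let $\hat\theta_n$ be the estimators supplied by (iii). Put
$$r_n(\theta,t)=E_{\theta,g_t}\min\{1,\ n^{1/2}|\hat\theta_n-\Delta_n(\theta,g_t)|\},$$
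with $r_n=0$ for $t\ge1$. The integrals of $r_n(\theta,t)$ and of $r_n(\theta,t+n^{-1/2})$ tend to zero. Along a subsequence, both functions therefore tend to zero almost everywhere.

At such a point, consider $n^{1/2}(\hat\theta_n-\theta)$ under $(\theta,g_{t+n^{-1/2}})$. By the first convergence and Le Cam's third lemma, its limit law is $N(b/I_0,1/I_0)$. By the second, it differs by $o_P(1)$ from variables with mean zero and bounded variance. Thus $b=0$ almost everywhere, and by continuity everywhere. □

PROOF OF THEOREM 4.1. Let $\Phi$ first be a $C^1$ function of $m$ coordinates. The map $(s,p_1,\dots,p_m)\mapsto s\,\Phi(p/s)$ is Lipschitz on the cone $0\le p_j\le s$. For almost every $x$, the function $s_\theta\Phi(U_\theta)$ is therefore absolutely continuous in $\theta$, with derivative
$$\dot s_\theta\,\Phi(U_\theta)+s_\theta\sum_{j\le m}\partial_j\Phi(U_\theta)\,\dot U_{\theta,j}.$$
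On the set where $s_\theta=0$, both the derivative and this expression vanish almost everywhere.

Integrate over $x$ and $\theta$. The second term contributes zero by Theorem 3.1(iii). The first gives the right side of (4.1), since $w_\theta=E(\dot s_\theta/s_\theta\mid U_\theta)$. Both sides of (4.1) are integrals of $\Phi$ against finite signed measures, so the identity extends to bounded Borel $\Phi$.

Finally, $w_\theta(U_\theta)$ has mean zero under every $P_{\theta,g}$, so it vanishes if $U_\theta$ is complete. The remaining assertions follow from (4.1) and (2.3). □

PROOF OF THEOREM 4.2. Assume Stein's condition. If $U_\theta$ is one-to-one, it has a Borel inverse, so $\dot U_\theta$ is a function of $U_\theta$.

If $\mathscr X$ is countable, the same conclusion holds for almost every $\theta$. Indeed, two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. We apply this to $\theta\mapsto U_{\theta,j}(x)$ and $\theta\mapsto U_{\theta,j}(x')$, for each $j$ and each pair of atoms $x,x'$.

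In both cases, Theorem 3.1(iii) gives $\dot U_\theta(x)=0$ for almost every $(\theta,x)$. By positivity, each coordinate of $U_\theta(x)$ is locally absolutely continuous in $\theta$, and so it is constant. Then (2.3) is the required factorization.

Conversely, a factorization gives $p_j=U_js_\theta$ with $U_j$ free of $\theta$. Differentiating in $L^1(\mu)$ gives $\dot U_{\theta,j}=0$, and Theorem 3.1 applies. □

PROOF OF THEOREM 4.3. By Theorem 4.1, $f^*_{\theta,q}$ is a density, and
$$\int|f^*_{\theta,q}-f_{\theta,g}|\,d\mu=\int|q-q_g|\,d\sigma .$$
The right side can be made arbitrarily small. Assumption C is clear.

For Assumption D, note that $y_\theta=(p_j^{1/2})_{j\ge1}$ is a $C^1$ curve in $L^2(\mu;\ell^2)$, by the choice of the $c_j$. Its derivative vanishes where $y_\theta=0$. We have $(f^*_{\theta,q})^{1/2}=N(y_\theta)$, where
$$N(y)=|y|\;q\big(y_1^2/|y|^2,\dots,y_m^2/|y|^2\big)^{1/2}.$$
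This function is Lipschitz on $\ell^2$ and has a bounded continuous gradient away from zero. By dominated convergence, $N(y_\theta)$ is $C^1$ in $L^2(\mu)$, with derivative $\nabla N(y_\theta)\cdot\dot y_\theta$. The score is
$$\text{(a)}\qquad\dot s_\theta/s_\theta+\sum_j\partial_j\log q(U_\theta)\,\dot U_{\theta,j}.$$
It is centered given the sufficient statistic $U_\theta$, so Stein's condition holds.

If $\dot U_\theta=0$, then (a) is free of $q$. Otherwise choose $j$ with $\int\dot U_{\theta,j}^2\,s_\theta\,d\mu>0$. Consider the two normalized functions proportional to $q(1+\delta\sin ku_j)$ and $q(1+\delta\cos ku_j)$, with $\delta$ small. Their ratios to $q$ are $1+O(\delta)$, uniformly in $k$. By (a) and $\sin^2+\cos^2=1$, the sum of their informations tends to infinity with $k$.

We can thus choose $q_n$ with $\sup|q_n/q-1|<\min(\varepsilon,n^{-2})$ and $I_0(\theta,q_n)\ge n$. The laws of the sample under $q_n$ and $q$ merge in total variation. Uniform adaptation would give $n^{1/2}(\hat\theta_n-\theta)\to_P0$ under $q_n$, and hence under $q$. This contradicts adaptation along the constant sequence $q$. □

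## 6. Examples, continued

EXAMPLE 1. *Location.* Let $\mathscr G$ be a convex class of absolutely continuous densities on the line with finite Fisher information. Then Assumptions C and D hold. Theorem 3.1 yields two converses to the adaptivity of the symmetric model.

PROPOSITION 6.1. (i) *Suppose that $\mathscr G$ contains two distinct normal densities with mean zero. Then Stein's condition holds if and only if every $g\in\mathscr G$ is symmetric about zero.*

(ii) *Suppose that $\mathscr G$ is closed under changes of scale. Then Stein's condition holds if and only if there is $\lambda>0$ such that*
$$g(-\lambda y)=g(y)\qquad\text{for all }y>0\text{ and }g\in\mathscr G. \tag{6.1}$$
*If $\mathscr G$ is also closed under reflection, then necessarily $\lambda=1$.*

Thus the convex hull of a contaminated normal family and any one asymmetric density fails Stein's condition. The densities (6.1) are the two-piece densities, whose parametric orthogonality properties were studied by Jones and Anaya-Izquierdo (2011).

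PROOF. We may take $\theta=0$. Suppose first that $g(-\lambda y)=cg(y)$ for all $y>0$ and all $g$, with fixed $\lambda,c>0$. Then $Y=X^++X^-/\lambda$ is sufficient, and
$$\text{(a)}\qquad E_g(\dot\ell_g\mid Y=y)=-\frac{g'(y)+\lambda g'(-\lambda y)}{g(y)+\lambda g(-\lambda y)}=-\frac{1-c}{1+\lambda c}\,\frac{g'(y)}{g(y)}.$$
With $c=1$, Theorem 3.1(v) gives the "if" parts of (i) and (ii).

Now assume Stein's condition. In case (i), the likelihood ratio of the two normal densities determines $|X|$, so $|X|$ is a function of $U$. Their scores differ by a nonzero multiple of $X$, so (3.1) gives $E(X\mid U)=0$. The sign of $X$ is therefore uniform given $U$, and hence given $|X|$, under every $g$.

In case (ii), take the sequence $g_j$ to be closed under rational changes of scale. Then on each open half-line, $s$ is either everywhere positive or identically zero.

Suppose that $U(x)=U(x')$ for distinct nonzero points at which $s>0$. By continuity there is $c>0$ with $g_j(\phi x')=cg_j(\phi x)$ for all $j$ and all $\phi>0$. If $\kappa=x'/x$ were positive, the $g_j$-masses of the intervals between $\kappa^kx$ and $\kappa^{k+1}x$, $k\in\mathbb Z$, would form a two-sided geometric sequence. They would then all vanish, contrary to $s(x)>0$.

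So there are two possibilities. Either $U$ is one-to-one on $\{s>0\}\setminus\{0\}$, or the hypothesis of (a) holds and $U$ is a one-to-one function of $Y$. If the second holds with $c=1$, we have (6.1). In every other case, (3.1) shows that on a half-line carrying mass, say $(0,\infty)$, the ratio $g'/g$ agrees a.e. on $\{g>0\}$ with a function free of $g$.

This is impossible. Let $(a,b)$ be a component of $\{g>0\}\cap(0,\infty)$. Comparing $g$ with its rescalings shows that $g(\phi y)/g(y)$ is constant in $y$ while $y$ and $\phi y$ lie in $(a,b)$. Hence $g(y)=Cy^\beta$ on $(a,b)$. Continuity forces $(a,b)=(0,\infty)$, and then $g$ is not integrable.

Finally, applying (6.1) to $g$ and to its reflection gives $g(\lambda^2y)=g(y)$ for $y>0$. By the geometric sequence argument, $\lambda=1$. □

EXAMPLE 2. *Mixtures.* Consider the two kernels mentioned by BHHW. For mixtures of $N(\theta,\phi^2)$ densities with $\int\phi^{-2}g(d\phi)<\infty$, the score is centered given $|X-\theta|$.

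For exponential pairs $(Y_1,Y_2)$, parameterize the hazards as $\phi e^{-\theta/2}$ and $\phi e^{\theta/2}$. The density is then a function of $T_\theta=e^{-\theta/2}Y_1+e^{\theta/2}Y_2$, and $I_0\le\frac12$. The two summands of $T_\theta$ are exchangeable, so $E(\dot T_\theta\mid T_\theta)=0$.

Both models are identifiable and have $I_0>0$. Theorem 3.3 therefore applies with an arbitrary prior on the mixing distribution.

For general positive kernels, Theorem 4.2 gives a strong restriction. If the data are discrete, or if distinct observations never have proportional likelihood functions for $g$, then Stein's condition requires the likelihood to factor. This applies in particular to discrete incomplete data, with $f_{\theta,g}(x)=\sum_yp_\theta(y)g(x\mid y)>0$ and a convex class of observation mechanisms $g$. Stein's condition holds there only if the mechanism is ignorable for likelihood inference, in the sense of Rubin (1976).

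EXAMPLE 3. *Two-sample shift.* Let $\mathscr G$ consist of all densities with finite Fisher information. Along the line $\eta=\eta_0-b\theta$, the minimal sufficient statistic is the residual $T_\theta=X-\eta_0-\theta(Z-b)$. The conditional mean of the score is $-(\bar\lambda-b)(g'/g)(T_\theta)$. This is free of $g$ exactly when $b=\bar\lambda$, the value of $BD^{-1}$ found by BHHW. The residual is a complete pivot for every $b$. So the existence of a pivot, which is the conclusion of Theorem 4.1, does not by itself imply Stein's condition.

EXAMPLE 4. *Residual variance.* Let $g$ range over $L^2(0,1)$. The model is identifiable, Assumption D holds, and $I_0=1/(2\theta^2)$. The score for $\theta$ is even in $Y-g(Z)$, so it is orthogonal to the nuisance scores $\beta(Z)\{Y-g(Z)\}$. Nevertheless (3.1) fails, since the minimal sufficient statistic is $(Y,Z)$ and the score depends on $g$.

Statement (iii) of Theorem 3.3 fails too, by a construction of the type used by Ritov and Bickel (1990). Let $\theta$ be uniform on $[1,2]$, and let
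$$g(z)=\sum_{k\ge1}A_k\,\xi_{k,\lceil8^kz\rceil}.$$
Here all variables are independent, the $\xi_{k,j}$ are standard normal, and $A_k$ equals $0$ or $1/k$ with equal probability.

Take $n=2^k$. With probability tending to one, the $Z_i$ lie in distinct cells of level $k$. Given such $Z_i$ and the variables at all other levels, the law of the $Y_i$ depends on $(\theta,A_k)$ only through $\theta+A_k^2$. Even when this sum is known, $\theta$ has two equally likely values at distance $k^{-2}$, except with probability $O(k^{-2})$. Hence no estimator is $n^{1/2}$-consistent in prior probability. Assumption C therefore cannot be dropped from Theorem 3.1 or Theorem 3.3.
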